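# Robust Action Cores in Opinion Dynamics with Heterogeneous Action Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks in which agents hold continuous private opinions and observe only their neighbors' discrete actions. Munif et al. characterized the groups all of whose members keep a common action whatever the outsiders do. We determine, for an arbitrary group, exactly which members keep it, and call them the group's robust core. The core is described by a nested cohesion condition, and it can be large even when no subgroup is robust. For undirected networks with equally spaced actions and thresholds biased toward the group's action, we bound the share of the group outside the core by a multiple of the *average* weight placed on outsiders, with the best possible constant. On the square lattice with equally spaced actions and midpoint thresholds, the smallest group with a nonempty core has $(2\pi+o(1))m$ members, where $m$ is the number of steps from its action to the far end of the scale. Finally, for any number of actions and any seed, we identify all agents that adopt the seed's action regardless of initial opinions and inertias. For robust seeds, this characterization is also exact for each prescribed inertia vector.

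## I. Introduction

A rating scale lets people give way gradually. When a group comes under outside pressure, its exposed members may retreat by one grade, and their neighbors then feel only a small part of that pressure. A group can therefore keep its position at the center while losing it at the edge. Continuous-opinion discrete-action (CODA) models [2], [3], which separate private opinions from public actions, are a natural setting for this effect.

Munif, Couthures, Varma, Lasaulce, and Morărescu [1] study such a model with several actions and heterogeneous thresholds. Their main theorem states that a whole group keeps its action against arbitrary outsiders if and only if each member places enough weight on the group. Such a group is a *robust action cluster*. The condition is severe on fine scales. If the actions are equally spaced and the group's action is $m$ steps from the far end, no member may place more than $1/m$ of its weight outside. A connected, uniformly weighted network with degrees below $m$ then has no robust action cluster except the whole population. Which members keep the action when the condition fails? Which agents end up adopting it?

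*Related work.* Cohesive groups obstruct binary contagion [4] and preserve actions in the binary CODA model [3]. The cascade of [1] finds all guaranteed adopters of a robust seed when there are two actions. For more actions it is only sufficient, and [1] leaves adoption through intermediate actions and asynchronous updates open. Convergence of monotone trajectories in a related model is shown in [5], and equilibria with quadratically large disagreement on paths are constructed in [6].

One-directional best-response procedures go back to Topkis [7]. Arditti et al. [8] and Neary [9] show that two such procedures, run in succession, give the extreme reachable equilibria of a binary supermodular game. Neary also notes the extension to ordered action sets with unique best responses. Theorems 1 and 4 adapt that construction to hidden opinions with memory, to ties, and to simultaneous updates. Our quantitative results use the ordering behind Dhar's burning test for sandpiles [10], edge counting in the spirit of Morris's bound on the contagion threshold [4], and an exit-time inequality of Levine and Peres [11].

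We make three contributions. First, for every network and group, we find the exact range of actions that outsiders can impose on each member (Theorem 1). The main theorem of [1] is the case in which no member moves. Second, for equally spaced actions, we quantify the gain. On undirected networks whose thresholds favor the group's action, a sharp bound on the average outside weight protects most of the group (Theorem 2). On lattices with midpoint thresholds, we find the asymptotically smallest size of a group that protects a member (Theorem 3). Third, we characterize the guaranteed adopters of a robust seed for any number of actions, under synchronous or asynchronous updates. The characterization covers arbitrary seeds when adoption is required for all inertias (Theorem 4).

Sections II and III present the model and comparison tools. Sections IV and V treat preservation and adoption, and Section VI gives examples.

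*Notation.* Inequalities between vectors hold entrywise. We write $\mathbf 1_{\mathcal S}$ for the indicator vector of a set $\mathcal S$, $\mathbf 1$ for the all-ones vector, and $\omega_n$ for the volume of the unit ball of $\mathbb R^n$.

## II. Model

The agents form the set $\mathcal V=\{1,\dots,N\}$. Agent $i$ gives weight $W_{ij}$ to agent $j$, and $\mathcal E$ is the set of links with positive weight. For $\mathcal S\subseteq\mathcal V$, put $w_i(\mathcal S)=\sum_{j\in\mathcal S}W_{ij}$. Both standing assumptions below come from [1].

**Standing Assumption 1.** $W_{ij}\ge0$, $W_{ii}=0$, and $\mathbf W\mathbf 1=\mathbf 1$.

### A. Opinions and Actions

The action set is $\mathcal A=\{a_1<\dots<a_L\}\subset[-1,1]$, with $L\ge2$ and gaps $h_\ell=a_{\ell+1}-a_\ell$. An element of $\mathcal A^N$ is a *profile*.

**Definition 1 (Action rule).** Agent $i$ has thresholds $-1<\theta_{i,1}<\dots<\theta_{i,L-1}<1$, extended by $\theta_{i,0}=-\infty$ and $\theta_{i,L}=+\infty$. Its rule $q_i$ equals $a_\ell$ on $(\theta_{i,\ell-1},\theta_{i,\ell})$, and $q_i(\theta_{i,\ell})\in\{a_\ell,a_{\ell+1}\}$. We write $\underline\theta_i(a_\ell)=\theta_{i,\ell-1}$ and $\overline\theta_i(a_\ell)=\theta_{i,\ell}$.

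**Standing Assumption 2.** $q_i(b)=b$ for every agent $i$ and action $b$.

In [1], ties go to the higher action. Allowing either choice makes the class of models invariant under $x\mapsto-x$. Every statement about lower bounds therefore has a *mirror* statement about upper bounds.

### B. Opinion Updates

Agent $i$ holds an opinion $x_i(t)\in[-1,1]$ and broadcasts an action $y_i(t)$. With the input $\mathbf u(t)=\mathbf W\mathbf y(t)$, the dynamics are

$$
y_i(t)=q_i(x_i(t)),\qquad x_i(t+1)=\alpha_i(t)x_i(t)+(1-\alpha_i(t))u_i(t). \tag{1}
$$

A *schedule* is a family of inertias $\alpha_i(t)\in(0,1]$ with $\prod_{t\ge0}\alpha_i(t)=0$ for every $i$. The *constant* schedules $\alpha_i(t)=\alpha_i\in(0,1)$ give the model of [1]. Asynchronous updates correspond to setting $\alpha_i(t)=1$ when agent $i$ is inactive.

Throughout, we fix a nonempty group $\mathcal R$ and an action $a=a_k$. Agents not in $\mathcal R$ are *outsiders*. A trajectory is *admissible* if all agents follow (1) and all members of $\mathcal R$ start with action $a$. It is *forced* if the members follow (1) and start with action $a$, while the outsiders broadcast arbitrary sequences of actions.

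## III. General Properties of the Dynamics

We begin with a single agent.

**Lemma 1 (Response to bounded inputs).** Let agent $i$ follow (1), and let $b\in\mathcal A$.

(i) If $y_i(t)\ge b$ and $u_i(t)\ge\underline\theta_i(b)$, then $y_i(t+1)\ge b$.

(ii) If $u_i(t)\ge c>\underline\theta_i(b)$ for all large $t$, then $y_i(t)\ge b$ for all large $t$.

*Proof.* Both claims are trivial for $b=a_1$, so let $b>a_1$.

(i) The set $\{x:q_i(x)\ge b\}$ is a half-line containing $x_i(t)$, and its closure contains $u_i(t)$. Since $\alpha_i(t)>0$, it contains $x_i(t+1)$.

(ii) For large $t$ we have $c-x_i(t+1)\le\alpha_i(t)(c-x_i(t))$. Every tail product of the inertias is zero, so $\liminf_t x_i(t)\ge c$. ∎

The following profiles act as barriers for the whole network.

**Definition 2 (Floors and ceilings).** A profile $\mathbf v$ is a *floor* if $(\mathbf W\mathbf v)_i\ge\underline\theta_i(v_i)$ for all $i$. It is a *ceiling* if $(\mathbf W\mathbf v)_i\le\overline\theta_i(v_i)$ for all $i$. A *lowering move* replaces $v_i$ by the next lower action, at an agent violating the floor inequality. A *raising move* replaces $v_i$ by the next higher action, at an agent violating the ceiling inequality.

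By Standing Assumption 2, constant profiles are both floors and ceilings. The next lemma is the usual monotone iteration argument [7]–[9].

**Lemma 2 (Extremal barriers).** Every maximal sequence of lowering moves from $\mathbf v$ ends at the greatest floor $\mathbf v^\downarrow\le\mathbf v$. Every maximal sequence of raising moves ends at the least ceiling $\mathbf v^\uparrow\ge\mathbf v$. Both profiles can be computed in $O(L|\mathcal E|)$ arithmetic operations.

*Proof.* Each agent is lowered at most $L-1$ times, and the final profile is a floor. Let $\mathbf f$ be a floor below the current profile $\mathbf v'$. If $f_i=v'_i$, then $(\mathbf W\mathbf v')_i\ge(\mathbf W\mathbf f)_i\ge\underline\theta_i(v'_i)$, so $i$ cannot be lowered. Hence the sequence stays above every floor $\mathbf f\le\mathbf v$.

A move changes only the inputs of the agents observing the mover. Maintaining the inputs and a list of violating agents gives the operation count. Raising is the mirror case. ∎

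**Lemma 3 (Comparison).** Fix any schedule.

(i) Let $\mathbf v$ be a floor, and let the agents with $v_i>a_1$ follow (1). If $\mathbf y(s)\ge\mathbf v$, then $\mathbf y(t)\ge\mathbf v$ for all $t\ge s$.

(ii) Let $\mathbf v$ be a profile, and let the agents with $v_i^\uparrow\ne v_i$ follow (1). If $\mathbf y(t)\ge\mathbf v$ for all large $t$, then $\mathbf y(t)\ge\mathbf v^\uparrow$ for all large $t$.

*Proof.* The inequality $\mathbf y(t)\ge\mathbf v$ implies $\mathbf u(t)\ge\mathbf W\mathbf v$. Part (i) follows from Lemma 1(i) by induction on $t$.

For (ii), suppose $i$ can be raised. Then $u_i(t)\ge(\mathbf W\mathbf v)_i>\overline\theta_i(v_i)$ for large $t$. By Lemma 1(ii), the raised profile is also an eventual lower bound. Repeat this for each of the finitely many moves. ∎

## IV. Robust Action Cores

We now ask which members the outsiders can move.

**Definition 3 (Robust core).** The *robust core* $\mathcal K=\mathcal K_a(\mathcal R)$ is the set of members that hold $a$ at all times along every forced trajectory.

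The robust action clusters of [1] are the groups with $\mathcal K=\mathcal R$. We will see that the core does not depend on the schedule.

### A. Nested Cohesion

Let $\underline{\mathbf e}$ and $\overline{\mathbf e}$ equal $a$ on $\mathcal R$, and equal $a_1$ and $a_L$, respectively, on the outsiders. Define

$$
\underline{\mathbf v}=\underline{\mathbf e}^{\,\downarrow},\qquad \overline{\mathbf v}=\overline{\mathbf e}^{\,\uparrow}. \tag{2}
$$

**Theorem 1 (Exact action preservation).**

(i) Under every schedule, every forced trajectory satisfies $\underline{\mathbf v}\le\mathbf y(t)\le\overline{\mathbf v}$ for all $t$, and each of these two profiles is reached by some forced trajectory. Hence $\mathcal K=\{i:\underline v_i=\overline v_i=a\}$.

(ii) Each of the two profiles is also reached by an admissible trajectory under a suitable constant schedule.

(iii) A set $\mathcal S$ lies in $\mathcal K$ if and only if there are sets $\mathcal R_1\supseteq\dots\supseteq\mathcal R_{k-1}$ and $\mathcal R_k\subseteq\dots\subseteq\mathcal R_{L-1}$, all containing $\mathcal S$ and contained in $\mathcal R$, such that every $i\in\mathcal R_\ell$ satisfies

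$$
\begin{aligned}
\sum_{r<k}h_r\,w_i(\mathcal R_r)&\ge\theta_{i,\ell}-a_1 &&\text{if }\ell<k,\\
\sum_{r\ge k}h_r\,w_i(\mathcal R_r)&\ge a_L-\theta_{i,\ell} &&\text{if }\ell\ge k.
\end{aligned} \tag{3}
$$

*Proof.* (i) The floor $\underline{\mathbf v}$ equals $a_1$ on the outsiders and lies below $\mathbf y(0)$. Lemma 3(i) gives the lower bound.

Now let the outsiders broadcast $a_1$ forever. If $\mathbf y(t)\le\underline{\mathbf e}$, then $u_i(t)\le a\le\overline\theta_i(a)$ for all $i$, so the mirror of Lemma 1(i) gives $\mathbf y(t+1)\le\underline{\mathbf e}$. Thus $\mathbf y(t)\le\underline{\mathbf e}$ at all times. Only members are lowered in (2), so the mirror of Lemma 3(ii) gives a time $T$ with $\mathbf y(T)\le\underline{\mathbf v}$. By the lower bound, equality holds. The profile $\overline{\mathbf v}$ is the mirror case.

(ii) Give the members constant inertias, and take the trajectory and time $T$ just constructed. Start every outsider at opinion $-1$, with an inertia $\alpha<1$ such that $1-2\alpha^T<\min_j\theta_{j,1}$. Under (1), each outsider has $x_j(t)\le1-2\alpha^t$, so it broadcasts $a_1$ through time $T$. This admissible trajectory has the same actions as the forced one through time $T$.

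(iii) Profiles $\mathbf v\le\underline{\mathbf e}$ correspond to decreasing chains $\mathcal R_\ell=\{i:v_i>a_\ell\}\subseteq\mathcal R$, $\ell<k$, through $\mathbf v=a_1\mathbf 1+\sum_{r<k}h_r\mathbf 1_{\mathcal R_r}$. The first line of (3) says exactly that $\mathbf v$ is a floor. By Lemma 2, some such floor equals $a$ on $\mathcal S$ if and only if $\underline{\mathbf v}$ does. The second line treats ceilings $a_L\mathbf 1-\sum_{r\ge k}h_r\mathbf 1_{\mathcal R_r}$ in the same way. ∎

We call (3) the *nested cohesion condition*. By Lemma 2, the core can be found in $O(L|\mathcal E|)$ operations. By (ii), each member outside the core can be moved by outsiders who obey the ordinary dynamics.

**Remark 1 (Robust action clusters).** For $\mathcal S=\mathcal R$, every $\mathcal R_\ell$ equals $\mathcal R$, and (3) becomes

$$
w_i(\mathcal R)\ge\kappa_i(a):=\max\left\{\frac{\underline\theta_i(a)-a_1}{a-a_1},\ \frac{a_L-\overline\theta_i(a)}{a_L-a}\right\},\qquad i\in\mathcal R,
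$$

where a term with zero denominator is omitted. This is Theorem 1 of [1].

### B. Average Cohesion

To estimate the core, we record where each threshold lies within its gap. Define the *offsets*

$$
\phi_{i,\ell}=\frac{\theta_{i,\ell}-a_\ell}{h_\ell}\quad(\ell<k),\qquad
\phi_{i,\ell}=\frac{a_{\ell+1}-\theta_{i,\ell}}{h_\ell}\quad(\ell\ge k).
$$

An offset lies in $[0,1]$. It is the fraction of a gap that an opinion must cross for the action to move one step toward $a$. Midpoint thresholds have offset $1/2$, and smaller offsets favor $a$.

Suppose the actions are equally spaced with gap $h$, and put

$$
m=\max\{k-1,\ L-k\}.
$$

Then $1-\kappa_i(a)\le1/m$, which is the restriction mentioned in the introduction.

Given $\boldsymbol\phi\in[0,1]^N$, a *$\boldsymbol\phi$-terrace* is a vector $\mathbf z\in\{0,\dots,m\}^N$ that vanishes outside $\mathcal R$ and satisfies

$$
z_i-(\mathbf W\mathbf z)_i\le1-\phi_i\qquad\text{for all }i. \tag{4}
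$$

The zero vector is a terrace, and so is the entrywise maximum of two terraces. Hence there is a greatest one. The *top* of a terrace is $\mathcal T=\{i:z_i=m\}$. On the top, the left side of (4) is at least $1-w_i(\mathcal T)$, so

$$
w_i(\mathcal T)\ge\phi_i\qquad(i\in\mathcal T). \tag{5}
$$

**Lemma 4 (Terraces and cores).** Let the actions be equally spaced, and let $\mathcal T$ be the top of the greatest $\boldsymbol\phi$-terrace. If $\phi_{i,\ell}\le\phi_i$ for all $i,\ell$, then $\mathcal T\subseteq\mathcal K$. If $\phi_{i,\ell}\ge\phi_i$ for all $i,\ell$, then $\mathcal K\subseteq\mathcal T$.

*Proof.* By reflection, assume $m=k-1$. A profile $a_1\mathbf 1+h\mathbf z\le\underline{\mathbf e}$ is a floor exactly when $z_i-(\mathbf W\mathbf z)_i\le1-\phi_{i,z_i}$ wherever $z_i\ge1$. A profile $a_L\mathbf 1-h\mathbf z'\ge\overline{\mathbf e}$ is a ceiling exactly when $z'_i-(\mathbf W\mathbf z')_i\le1-\phi_{i,L-z'_i}$ wherever $z'_i\ge1$.

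In the first case, let $\mathbf z$ be the greatest terrace and put $z'_i=\max\{z_i-m+L-k,\,0\}$. Wherever $z'_i\ge1$, we have $z'_i-(\mathbf W\mathbf z')_i\le z_i-(\mathbf W\mathbf z)_i$. Thus $\mathbf z$ and $\mathbf z'$ give a floor and a ceiling, both equal to $a$ on $\mathcal T$. Lemma 2 and Theorem 1(i) yield $\mathcal T\subseteq\mathcal K$.

In the second case, $(\underline{\mathbf v}-a_1\mathbf 1)/h$ is a terrace whose top contains $\mathcal K$. ∎

The network is *undirected* if $W_{ij}=C_{ij}/d_i$, where $C_{ij}=C_{ji}\ge0$ and $d_i=\sum_jC_{ij}$. In that case, put

$$
\operatorname{vol}(\mathcal S)=\sum_{i\in\mathcal S}d_i,\qquad \operatorname{cut}(\mathcal R)=\sum_{i\in\mathcal R}d_i\bigl(1-w_i(\mathcal R)\bigr).
$$

The ratio $\operatorname{cut}(\mathcal R)/\operatorname{vol}(\mathcal R)$ is the degree-weighted average of the members' outside weights.

For a connected network and $\mathcal R\ne\mathcal V$, let $\mathbf G=(\mathbf I-\mathbf W_{\mathcal R\mathcal R})^{-1}\ge0$. Its row sum $H_i(\mathcal R)=\sum_jG_{ij}$ is the expected exit time from $\mathcal R$ of the random walk with transition matrix $\mathbf W$ started at $i$. Every vector $\mathbf f$ that vanishes outside $\mathcal R$ satisfies

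$$
f_i=\sum_{j\in\mathcal R}G_{ij}\bigl(f_j-(\mathbf W\mathbf f)_j\bigr),\qquad i\in\mathcal R. \tag{6}
$$

**Theorem 2 (Average cohesion).** Let the network be connected and undirected, the actions equally spaced, and $\mathcal R\ne\mathcal V$. Suppose all offsets are at most $1/2-\gamma$, where $0<\gamma<1/2$.

(i) We have

$$
\operatorname{vol}(\mathcal R\setminus\mathcal K)\le\frac{m-1/2}{\gamma}\operatorname{cut}(\mathcal R). \tag{7}
$$

For every $m$ and $\gamma$, the constant is the best possible.

(ii) Let $\Lambda=\log\bigl(1+2\operatorname{vol}(\mathcal R)/\min_{i\in\mathcal R}d_i\bigr)$. The core is nonempty if

$$
\max_{i\in\mathcal R}H_i(\mathcal R)>\frac{2(m-1)}{\gamma}+\frac{\Lambda}{4\gamma^2}. \tag{8}
$$

Conversely, every $i\in\mathcal K$ has $H_i(\mathcal R)\ge m$.

*Proof.* Put $\phi=1/2-\gamma$. Let $\mathbf z$ be the greatest $\phi\mathbf 1$-terrace, let $\mathcal T$ be its top, and let $\mathcal D=\mathcal R\setminus\mathcal T$. By Lemma 4, $\mathcal R\setminus\mathcal K\subseteq\mathcal D$.

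*A lower bound from maximality.* For nonempty $\mathcal B\subseteq\mathcal D$, the vector $\mathbf z+\mathbf 1_{\mathcal B}$ must violate (4). Adding $\mathbf 1_{\mathcal B}$ does not increase the left side of (4) outside $\mathcal B$. Hence some $i\in\mathcal B$ satisfies

$$
z_i-(\mathbf W\mathbf z)_i>w_i(\mathcal B)-\phi .
$$

Start with $\mathcal B=\mathcal D$, remove such an agent, and repeat. Order $\mathcal V$ by listing $\mathcal V\setminus\mathcal D$ first and then $\mathcal D$ in order of removal. For $j\ne i$, put $\sigma_{ij}=1$ if $j$ comes after $i$, and $\sigma_{ij}=-1$ otherwise. Since $W_{ii}=0$, we have $w_i(\mathcal B)=\frac12+\frac12\sum_{j\ne i}W_{ij}\sigma_{ij}$ when $i$ is removed. Therefore

$$
z_i-(\mathbf W\mathbf z)_i>\gamma+\frac12\sum_{j\ne i}W_{ij}\sigma_{ij}\qquad(i\in\mathcal D). \tag{9}
$$

With sums over unordered edges, define

$$
Q(\mathbf f,\mathbf g)=\sum_{\{i,j\}}C_{ij}(f_i-f_j)(g_i-g_j)=\sum_id_ig_i\bigl(f_i-(\mathbf W\mathbf f)_i\bigr)
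$$

and $J(\mathbf g)=\sum_{\{i,j\}}C_{ij}|g_i-g_j|$. Let $\mathbf g\ge0$ vanish outside $\mathcal D$. Multiplying (9) by $d_ig_i$, summing, and using $\sigma_{ij}=-\sigma_{ji}$ gives

$$
\gamma\sum_id_ig_i\le Q(\mathbf z,\mathbf g)+\tfrac12J(\mathbf g). \tag{10}
$$

*Proof of (7).* With $\mathbf g=\mathbf 1_{\mathcal D}$, inequality (10) reads

$$
\gamma\operatorname{vol}(\mathcal D)\le\sum_{i\in\mathcal D,\ j\notin\mathcal D}C_{ij}\bigl(z_i-z_j+\tfrac12\bigr).
$$

Here $z_i\le m-1$. The last factor is negative if $j\in\mathcal T$, and it is at most $m-1/2$ if $j$ is an outsider. This proves (7).

*Sharpness.* Let all offsets equal $\phi$, so that $\mathcal K=\mathcal T$. Take the path $0,1,\dots,M$ with $\mathcal R=\{1,\dots,M\}$. Set $C_{01}=1$ and $C_{j,j+1}=\beta r^{j-1}$ for $1\le j<M$, where

$$
0<\beta<\frac{m-1+\phi}{1-\phi},\qquad 0<r<\frac{\phi}{1-\phi}.
$$

Suppose $\mathcal T$ is nonempty, and let $i$ be its smallest element. If $i=1$, the left side of (4) is at least $m/(1+\beta)>1-\phi$. If $i>1$, it is at least $W_{i,i-1}\ge1/(1+r)>1-\phi$. Both cases contradict (4), so $\mathcal K=\emptyset$.

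We have $\operatorname{cut}(\mathcal R)=1$. As $M\to\infty$ and $\beta,r$ approach their upper bounds,

$$
\operatorname{vol}(\mathcal R)=1+2\beta\sum_{j=0}^{M-2}r^j\ \longrightarrow\ 1+\frac{2(m-1+\phi)}{1-2\phi}=\frac{m-1/2}{\gamma}.
$$

*Proof of (ii).* Suppose $\mathcal K=\emptyset$, so that $\mathcal D=\mathcal R$. Fix $o\in\mathcal R$ and write $H=H_o(\mathcal R)$. Put $g_j=G_{oj}/d_j$ on $\mathcal R$ and $g_j=0$ elsewhere. Then $\sum_jd_jg_j=H$. By (6), $Q(\mathbf f,\mathbf g)=f_o$ whenever $\mathbf f$ vanishes outside $\mathcal R$. Thus (10) gives

$$
\gamma H\le m-1+\tfrac12J(\mathbf g). \tag{11}
$$

We bound $J(\mathbf g)$ with a logarithmic test function, a standard device in potential theory. Let $\varepsilon=H/(2\operatorname{vol}(\mathcal R))$ and $f_j=\log(1+g_j/\varepsilon)$. Since $g_o\le H/d_o$, we have $Q(\mathbf f,\mathbf g)=f_o\le\Lambda$. The inequality $(s-t)(\log s-\log t)\ge2(s-t)^2/(s+t)$, valid for $s,t>0$, yields

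$$
\sum_{\{i,j\}}C_{ij}\frac{(g_i-g_j)^2}{g_i+g_j+2\varepsilon}\le\frac\Lambda2 .
$$

Over the edges meeting $\mathcal R$, the sum of $C_{ij}(g_i+g_j+2\varepsilon)$ is at most $H+2\varepsilon\operatorname{vol}(\mathcal R)=2H$. Only these edges contribute to $J(\mathbf g)$, so the Cauchy–Schwarz inequality gives $J(\mathbf g)^2\le H\Lambda$. By (11),

$$
\gamma H\le m-1+\tfrac12\sqrt{H\Lambda}\le m-1+\frac{\gamma H}2+\frac{\Lambda}{8\gamma}.
$$

Since $o$ was arbitrary, (8) fails.

For the converse, apply Lemma 4 with $\boldsymbol\phi=\mathbf 0$. Each $i\in\mathcal K$ lies in the top of a $\mathbf 0$-terrace, so (4) and (6) give $m\le H_i(\mathcal R)$. ∎

The criterion of [1] needs *every* member's outside weight to be at most $1/m$. Under the hypotheses of Theorem 2, an *average* outside weight of at most $\delta\gamma/m$ protects all but a fraction $\delta$ of the group's volume.

**Remark 2 (Role of the hypotheses).** The margin $\gamma$ is needed. With $\phi=1/2$ and $r$ close to $1$, the path above has an empty core, cut $1$, and arbitrarily large volume.

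Undirectedness is also needed. On a directed cycle with positive offsets, Lemma 4 and (5) show that every proper group has an empty core.

Finally, (8) needs a term of order $\Lambda$. Take a ball of radius $\rho$ in the $3$-regular tree, with offsets $0.4$. Every nonempty subset has a member placing weight at most $1/3$ on it, so the core is empty by (5). Yet the center has exit time at least $\rho$, and $\Lambda=O(\rho)$.

### C. Smallest Protecting Groups on a Lattice

Theorem 2 excludes midpoint thresholds. On lattices, we can treat that case too. Give each agent of $\mathbb Z^n$ weight $1/(2n)$ on each nearest neighbor. The core of a finite group involves only its members and their neighbors, so we may regard the group as lying in the interior of a large finite box.

We use the following theorem of Levine and Peres [11, Section 3]. For fixed $n\ge2$,

$$
\max_{\mathcal S\subset\mathbb Z^n,\ |\mathcal S|=s}\ \max_{i\in\mathcal S}H_i(\mathcal S)=(1+o(1))\,(s/\omega_n)^{2/n}\qquad(s\to\infty). \tag{12}
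$$

**Theorem 3 (Smallest protecting groups).** Fix $n\ge2$, and let the actions be equally spaced.

(i) If all offsets exceed $1/2$, every finite group in $\mathbb Z^n$ has an empty core.

(ii) If all offsets are at most $1/2$, the core of $\mathcal P_m=\{j\in\mathbb Z^n:\sum_{r=1}^nj_r(j_r-1)<2m\}$ contains $\{0,1\}^n$.

(iii) If all offsets lie in $(\frac12-\frac1{2n},\frac12]$, the smallest group with a nonempty core has size

$$
(1+o(1))\,\omega_n(2m)^{n/2}\qquad(m\to\infty).
$$

For these offsets and $m\ge2$, no finite group is a robust action cluster.

*Proof.* The lexicographically largest member of a finite set places weight at most $1/2$ on that set. With $\phi_i=\min_\ell\phi_{i,\ell}$, Lemma 4 and (5) then give (i). The same observation proves the last claim of (iii), because positive offsets and $m\ge2$ imply $\kappa_i(a)>1-1/m\ge1/2$.

(ii) The function $P(j)=\frac12\sum_rj_r(j_r-1)$ takes nonnegative integer values and vanishes on $\{0,1\}^n$. Its second difference in each coordinate is $1$, so $\mathbf WP-P=1/2$. Put $z_j=\max\{m-P(j),0\}$. Then $z_j\ge m-P(j)$ everywhere, with equality on $\mathcal P_m$. Hence $z_j-(\mathbf W\mathbf z)_j\le1/2$ on $\mathcal P_m$, and the same bound is trivial elsewhere. Thus $\mathbf z$ is a $\frac12\mathbf 1$-terrace with top $\{0,1\}^n$, and Lemma 4 applies.

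(iii) The set $\mathcal P_m$ consists of the lattice points in an open ball of radius $\sqrt{2m+n/4}$. This gives the upper bound.

For the lower bound, let $i$ lie in the core of a finite group $\mathcal R$. Lemma 4, with $\phi_j=\min_\ell\phi_{j,\ell}$, provides a terrace with $z_i=m$. By (4), the integer $2n\bigl(z_j-(\mathbf W\mathbf z)_j\bigr)$ is less than $n+1$ for each $j\in\mathcal R$. Hence $z_j-(\mathbf W\mathbf z)_j\le1/2$, and (6) gives $H_i(\mathcal R)\ge2m$. By (12), $|\mathcal R|\ge(1-o(1))\,\omega_n(2m)^{n/2}$. ∎

In the plane, a disc of about $2\pi m$ agents is therefore asymptotically optimal.

## V. Guaranteed Adoption

We now regard $\mathcal R$ as a seed, without assuming that it is robust. An agent is a *guaranteed adopter* if it holds $a$ from some time on, along every admissible trajectory and under every schedule. For robust seeds, the next theorem shows that this agrees with the definition in [1], which fixes one constant schedule.

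### A. An Exact Adoption Condition

Members that lose the action may regain it later. To account for this, we run the moves in the opposite direction, as in [8], [9]:

$$
\underline{\mathbf p}=\underline{\mathbf v}^{\,\uparrow},\qquad\overline{\mathbf p}=\overline{\mathbf v}^{\,\downarrow}.
$$

Since $a\mathbf 1$ is both a floor and a ceiling, Lemma 2 gives

$$
\underline{\mathbf v}\le\underline{\mathbf p}\le a\mathbf 1\le\overline{\mathbf p}\le\overline{\mathbf v}.
$$

**Theorem 4 (All guaranteed adopters).**

(i) Under every schedule, every admissible trajectory satisfies $\underline{\mathbf p}\le\mathbf y(t)\le\overline{\mathbf p}$ for all large $t$.

(ii) Each of $\underline{\mathbf p}$ and $\overline{\mathbf p}$ is the permanent profile of an admissible trajectory under some constant schedule. If $\mathcal R$ is a robust action cluster, such trajectories exist under every schedule.

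Consequently, the guaranteed adopters are exactly the agents with $\underline p_i=\overline p_i=a$. They can be found in $O(L|\mathcal E|)$ operations.

*Proof.* Part (i) follows from Theorem 1(i), Lemma 3(ii), and its mirror.

For (ii), Theorem 1(ii) gives an admissible trajectory with $\mathbf y(T)=\underline{\mathbf v}$ under a constant schedule. If $\mathcal R$ is robust, then $\underline{\mathbf v}=\underline{\mathbf e}$, so $\mathbf x(0)=\underline{\mathbf e}$ achieves this with $T=0$ under any schedule. The profile $\underline{\mathbf p}$ is a ceiling above $\mathbf y(T)$. By the mirror of Lemma 3(i), $\mathbf y(t)\le\underline{\mathbf p}$ for $t\ge T$. Together with (i), this gives equality for large $t$. The profile $\overline{\mathbf p}$ is the mirror case, and the operation count follows from Lemma 2. ∎

For a seed that is not robust, a particular inertia vector can produce more adopters.

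**Example 1 (Dependence on inertia).** Take a triangle with weights $1/2$, actions $\pm1$, threshold $-1/2$, seed $\{1\}$, and $a=1$. If all inertias equal $1/10$, agents 2 and 3 have opinions at least $-1/10$ at time 1. From then on all inputs are nonnegative, and everyone adopts $a$. However, $\underline{\mathbf p}=-\mathbf 1$, so the action can disappear when the outsiders are slow.

### B. Cascade from the Core

When each agent uses a single offset, the test for consensus takes a simple form.

**Corollary 1 (Permanent consensus).** Let the actions be equally spaced, and let $\phi_{i,\ell}=\phi_i$ for all $i,\ell$. Every agent is a guaranteed adopter if and only if the iteration

$$
\mathcal S\mapsto\mathcal S\cup\{i:w_i(\mathcal S)>\phi_i\},
$$

started from $\mathcal K$, reaches $\mathcal V$.

*Proof.* The iteration fails to reach $\mathcal V$ exactly when some nonempty $\mathcal B\subseteq\mathcal V\setminus\mathcal K$ satisfies

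$$
1-w_i(\mathcal B)\le\phi_i\qquad(i\in\mathcal B). \tag{13}
$$

Indeed, no member of such a set can be the first to join, and the complement of the final set satisfies (13).

By reflection, assume $m=k-1$. Then $(\underline{\mathbf v}-a_1\mathbf 1)/h$ is a $\boldsymbol\phi$-terrace, so Lemma 4 gives $\mathcal K=\{i:\underline v_i=a\}$. If a set $\mathcal B$ as above exists, then $a\mathbf 1-h\mathbf 1_{\mathcal B}$ lies above $\underline{\mathbf v}$, and it is a ceiling by (13). Hence $\underline{\mathbf p}\ne a\mathbf 1$.

Conversely, suppose $\underline{\mathbf p}$ has minimum $b<a$, and let $\mathcal B$ be the set on which the minimum is attained. This set avoids $\mathcal K$. Since $\underline{\mathbf p}$ is a ceiling, each $i\in\mathcal B$ satisfies

$$
b+h\bigl(1-w_i(\mathcal B)\bigr)\le(\mathbf W\underline{\mathbf p})_i\le b+h\phi_i,
$$

which gives (13). If $\overline{\mathbf p}\ne a\mathbf 1$, the mirror argument applies to the set on which $\overline{\mathbf p}$ is largest. Theorem 4 completes the proof. ∎

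In this setting, the sufficient cascade of [1] uses the thresholds $\kappa_i(a)=1-(1-\phi_i)/m$, which tend to $1$ as $m$ grows. The exact test uses $\phi_i$, and the number of actions enters only through the core.

## VI. Illustrations

Both examples use $\mathcal A=\{-1,0,1\}$, target action $a=1$, and equal weights on neighbors.

### A. Propagation Through an Intermediate Action

Give every agent the thresholds $(-0.6,0.4)$. Then $m=2$, all offsets equal $0.4$, and $\kappa_i(1)=0.7$.

First attach a path of at least two agents, by one of its ends, to a vertex of a four-agent clique. The clique is a robust seed, since $3/4\ge0.7$. The cascade of [1] adds nobody, because the first path agent places weight $1/2$ on the seed. Since $1/2>0.4$, Corollary 1 shows that everyone is a guaranteed adopter.

Next take a path on $N\ge4$ agents, which has no proper robust action cluster for $a$. For the seed $\{1,2,3\}$, the vector $(2,2,1,0,\dots,0)$ is a terrace. The core therefore contains $\{1,2\}$, and Corollary 1 again guarantees consensus.

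### B. Robust Cores on the Square Lattice

The homogeneous lattice experiment of [1] uses the thresholds $(-0.35,0.35)$. For this rule, [1] shows that no group disjoint from the boundary is a robust action cluster.

Take a $2\times2$ block together with its eight neighbors, all in the interior. Consider the profile equal to $1$ on the block, $0$ on the eight neighbors, and $-1$ elsewhere. Each block agent has input $1/2\ge0.35$, and each of the eight neighbors has input $-1/4\ge-0.35$. The profile is therefore a floor. By Theorem 1, if these twelve agents start with action $1$, the four central agents keep it forever, whatever the others broadcast.

## VII. Conclusion

Nested cohesion determines exactly which members of a group resist arbitrary outsiders, and it contains the cohesion condition of [1] as a special case. For equally spaced actions, it yields a sharp average-cohesion bound on undirected networks with favorable thresholds, and the asymptotic size of the smallest protecting lattice group under midpoint thresholds. Reversing the moves identifies all guaranteed adopters. For a seed that is not robust and one prescribed inertia vector, our adoption condition is only sufficient, and an exact description in that case remains open.
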